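# A direct hardness proof for the quadratic bottleneck knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Punnen proved that the quadratic bottleneck knapsack problem (QBKP) is NP-hard with unit weights and 0-1 costs, and that it has no polynomial time $\epsilon$-approximation algorithm unless $P=NP$. Their proof quotes the NP-hardness of the independent set problem, which is a restatement of their first assertion. We obtain both assertions from the definition of NP by one short reduction, quoting no hardness result. The ingredients are classical. The simplification is that a single rule for the costs replaces the whole chain of reductions through satisfiability, cliques and independent sets. The same construction handles the maxmin version of QBKP.

**Keywords** Quadratic · Bottleneck · Knapsack problem · NP-hardness · Approximation

## 1 Introduction

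Consider a set $E=\{1,\ldots,n\}$ of items with weights $w_j\ge 0$, a matrix $Q=(q_{ij})$ of nonnegative costs, and a number $c>0$. Identifying a 0-1 vector with its support $S$, we write the *quadratic bottleneck knapsack problem* (*QBKP*) as

$$
\begin{aligned}
&\text{Minimize} && f(S)=\max\{q_{ij}: i,j\in S\}\\
&\text{Subject to} && \sum_{j\in S}w_j\ge c,\qquad S\subseteq E.
\end{aligned}
$$

Given a feasible instance, an *$\epsilon$-approximation algorithm* returns a feasible $S$ for which $f(S)$ is at most $1+\epsilon$ times the optimal value.

Zhang and Punnen (2013, Theorem 1) established the NP-hardness and non-approximability of QBKP by two reductions from the independent set problem. For quadratic bottleneck problems with a cardinality constraint, Punnen et al. (2012, Sect. 2) attribute non-approximability with 0-1 costs to Punnen and Zhang (2011). Earlier, Ravi et al. (1994) proved non-approximability of maxmin dispersion without the triangle inequality.

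The shortest argument we know along these lines takes unit weights and lets $Q$ be the adjacency matrix of a graph. The solutions of value zero are then the independent sets of size at least $c$, and an approximation algorithm must return one whenever one exists. We do not claim to shorten this step. It is, however, only a change of notation, and it can be reversed. Given any 0-1 matrix $Q$, discard the items with $q_{ii}=1$ and join $i$ to $j$ when $q_{ij}=1$ or $q_{ji}=1$. The solutions of value zero are again the independent sets of size at least $c$. Thus all the difficulty lies in the quoted hardness of the independent set problem. Written out in full, the standard proof is the chain

$$
\text{Turing machine}\to\text{satisfiability}\to\text{clique}\to\text{independent set}\to\text{QBKP},
$$

whose first two links are due to Cook (1971) and Karp (1972).

Here we replace this chain by one reduction. The items are four-cell pieces of a computation table, and a pair of items is expensive exactly when the two disagree on a cell. The knapsack constraint then forces a cheap solution to fill the whole table. Of the standard proof, only the table itself is retained. We need no Boolean encoding of symbols, no clauses giving each cell exactly one symbol, no translation of moves into clauses, and no conversion of a formula into a graph. Nor is a second reduction needed for approximation.

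The underlying ideas are borrowed. Local checking of computations goes back to Cook (1971) and Levin (1973), and we use the deterministic form of the table found in Papadimitriou (1994). Comparing accepting local views for consistency is the construction of Feige et al. (1996), which extends Karp's reduction. Excluding approximation by a large penalty cost goes back to Sahni and Gonzalez (1976). Our contribution is limited to combining these ideas into a short, complete proof for QBKP.

Section 2 contains the proof. Section 3 treats the maxmin version, and Sect. 4 concludes.

## 2 Computational complexity

We use the verifier definition of NP. A language $L$ belongs to NP if there are a polynomial $p$ and a deterministic one-tape Turing machine $M$, which always accepts or rejects in polynomial time, such that $u\in L$ if and only if $M$ accepts $u\#y$ for some $y\in\{0,1\}^{p(|u|)}$.

**Theorem 1** (Zhang and Punnen 2013)

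(i) *QBKP with unit weights and costs in $\{0,1\}$ is NP-hard.*

(ii) *Let $\epsilon\ge0$ be fixed. If $P\ne NP$, then QBKP has no polynomial time $\epsilon$-approximation algorithm, even for unit weights and positive integer costs.*

*Proof* Fix integers $0\le a<b$ and a language $L\in NP$ with verifier $M$. From a word $u$ we build a feasible instance whose optimal value is $a$ if $u\in L$ and $b$ otherwise.

*The table.* Let $m\ge3$ be a polynomial in $|u|$ that bounds the time and the space, input included, used by $M$ on every $u\#y$. We may regard the tape as a ring of $m$ cells, and we let a halted configuration repeat. Record in each cell its tape symbol, together with the state of $M$ if the head is there. These records form a fixed finite alphabet $\Gamma$. The head moves at most one cell per step, so there is a fixed function $\delta:\Gamma^3\to\Gamma$ such that the record $T(t,s)$ at time $t$ and position $s$ satisfies

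$$
T(t+1,s)=\delta\bigl(T(t,s-1),\,T(t,s),\,T(t,s+1)\bigr),\qquad 0\le t<m,\quad s\in\mathbb Z_m. \tag{1}
$$

In row $0$, *permit* either bit in the cells reserved for $y$, and only the initial record in every other cell. In row $m$, permit all records that do not carry the rejecting state. In the other rows, permit everything. Call a table $T:\{0,\ldots,m\}\times\mathbb Z_m\to\Gamma$ *valid* if its entries are permitted and it satisfies Eq. 1. Row $0$ amounts to a choice of $y$, and Eq. 1 determines all later rows. Hence the valid tables are exactly the accepting computations, and one exists if and only if $u\in L$.

*The instance.* Each of the $m^2$ equations in (1) involves four cells, which we call its *window*. An *item* is a filling of one window by permitted records that satisfies the equation of that window. Set all $w_j=1$, $c=m^2$, and

$$
q_{ij}=\begin{cases}
b & \text{if items } i \text{ and } j \text{ disagree on a common cell},\\
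a & \text{otherwise.}
\end{cases} \tag{2}
$$

There are at most $|\Gamma|^3m^2$ items, so the construction takes polynomial time. The instance is feasible because every window has an item: copy one from any computation if $t=0$, and use four blanks if $t>0$.

*The optimal value.* Every feasible solution has value $a$ or $b$. Restricting a valid table to its $m^2$ windows gives a feasible solution of value $a$. Conversely, let $S$ be feasible with $f(S)=a$. Distinct fillings of one window disagree, so $S$ has at most one item per window. Since $|S|\ge m^2$, it has exactly one. These items cover all cells and agree wherever they overlap, so together they form a valid table. The optimal value is therefore $a$ if $u\in L$ and $b$ otherwise.

Taking $a=0$ and $b=1$ proves (i). For (ii), take $a=1$ and $b>1+\epsilon$. An $\epsilon$-approximation algorithm then returns a solution of value less than $b$ exactly when $u\in L$. If it runs in polynomial time, every $L\in NP$ belongs to $P$. □

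## 3 A variation of QBKP

Zhang and Punnen (2013, Theorem 9) state the corresponding result for the maxmin problem

$$
\begin{aligned}
\text{QBKP1:}\quad &\text{Maximize} && \min\{q_{ij}: i,j\in S\}\\
&\text{Subject to} && \sum_{j\in S}w_j\ge c,\qquad S\subseteq E.
\end{aligned}
$$

Here an $\epsilon$-approximation algorithm must attain at least the optimal value divided by $1+\epsilon$.

**Corollary 2** *Both assertions of Theorem 1 hold for QBKP1.*

*Proof* Interchange $a$ and $b$ in Eq. 2. A feasible solution now has value $b$ if its items agree pairwise, and value $a$ otherwise. By the proof of Theorem 1, the optimal value is $b$ if $u\in L$ and $a$ otherwise. The choice $a=0$, $b=1$ gives NP-hardness. With $a=1$ and $b>1+\epsilon$, an $\epsilon$-approximation algorithm returns a solution of value greater than $1$ exactly when $u\in L$, and so decides $L$. □

## 4 Conclusions

The two parts of QBKP match the two requirements for assembling a computation from local pieces. The bottleneck objective makes the pieces agree, and the knapsack constraint ensures that none is missing. This yields NP-hardness and, assuming $P\ne NP$, non-approximability for both QBKP and QBKP1, without passing through any other NP-hard problem.
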